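# When Can Projections Recover a Functional Differential Graph?

Claude

*Autonomous unpublished manuscript*

## Abstract

The differential graph of two multivariate Gaussian processes records which pairwise interactions differ between them. Zhao, Wang and Kolar (2022) define and estimate it by projecting each curve onto a finite-dimensional subspace and letting the subspaces grow. We determine when this can give the right graph, allowing the subspaces to be chosen with full knowledge of both laws. Every regular pair of processes with differential graph $G$ admits subspaces with vanishing standardized truncation bias if and only if $G$ has a clique on all but one of its $p$ nodes. For each $p\ge3$ and any prescribed eigenvalues, we construct two processes with identical interactions for which every choice of bases eventually produces at least $\binom{p-1}{2}$ false edges of non-vanishing size. This number is sharp, and the obstruction is a failure of quasidiagonality. When the bases are prescribed and only interactions change, the corresponding class is that of threshold graphs. Finally, we show that compactness of the change is the exact boundary for learning the differential graph uniformly over the structure that the two processes share.

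## 1 Introduction

Suppose that $p$ curves are recorded on each subject in two groups, as in an EEG study of patients and controls, and that we want to know which connections differ. For Gaussian vectors, the usual target is the differential graph, the support of the difference of the two precision matrices (Zhao, Cai and Li, 2014). It can be sparse and learnable when neither precision matrix is.

Curves have no precision matrix, because their covariance operators are compact. Zhao, Wang and Kolar (2022), hereafter ZWK, observed that a difference of precision matrices may nevertheless have an informative limit. They project each curve onto $M$ basis functions, subtract the precision matrices of the scores, and let $M$ grow. They call the processes *comparable* if each off-diagonal block either tends to zero or stays away from zero. Blocks of the second kind are the edges, and their FuDGE procedure estimates them.

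ZWK show by example that comparability can fail in a particular basis. They also suggest that the gap between signal and truncation bias is governed by eigenvalue decay, and leave the connection open. A failure in one basis leaves room for a better one: we could learn it from both samples, or give different nodes different dimensions. We ask whether suitable subspaces exist at all, and obtain the following results.

- **Arbitrary subspaces.** Suitable subspaces exist for every regular pair with differential graph $G$ if and only if $G$ has a clique of size $p-1$. An empty differential graph can appear almost complete in every basis, whatever the eigenvalues are (Theorem 6 and Corollary 7).
- **The obstruction.** Already for three curves, the existence of suitable subspaces contains the quasidiagonality problem for an arbitrary pair of self-adjoint operators (Theorem 8).
- **Prescribed bases.** If only the truncation levels can be tuned and only interactions change, the graphs that can always be recovered are the threshold graphs (Theorem 10).
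- **A replacement for comparability.** A compact change can be learned in any basis, uniformly over the shared structure. For every non-compact change, no test of a missing edge has uniformly nontrivial power, at any sample size (Theorems 11 and 12).

### 1.1 Related Work

Existing theory controls truncation through assumptions on the process. Qiao, Guo and James (2019) take the curves to be finite-dimensional. Zapata, Oh and Petersen (2022) assume partial separability, so that scores with different indices decouple. Zhao, Zhai, Wang and Kolar (2024) assume Hilbert–Schmidt regression operators. Li, Yan and Zhang (2026) express the effect of truncation as a Schur complement and bound it for smooth Hilbert–Schmidt interactions. Our basis-free definition adapts the inverse correlation operators of Li and Solea (2018) and Waghmare, Masak and Panaretos (2023).

It is well known that a given reduction of the nodes can alter a graph (Han et al., 2014; Geiger and Al-Bashabsheh, 2020). The closest earlier result for differential graphs is Example 3 of ZWK, whose staggered scores also suggested the construction in Theorem 10. That example fixes the basis. Our main construction defeats all bases at once.

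Several tools come from elsewhere. Quasidiagonality and the dimension argument for the shift are due to Halmos (1968, 1970), and Brown (2007) relates quasidiagonality to finite sections. The positive half of Theorem 6 uses the construction in the Weyl–von Neumann theorem (von Neumann, 1935). Theorem 12(b) hides a confounder in remote coordinates, as Lundborg, Shah and Peters (2022) do for conditional independence testing.

### 1.2 Notation

Each curve lies in a real, separable, infinite-dimensional Hilbert space $\mathbb H$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, which for matrices is the Frobenius norm. The blocks of an operator on a direct sum are $A_{jl}$, the commutator is $[A,B]=AB-BA$, and $uv^*$ denotes a rank-one operator. A *non-edge* is a pair of distinct nodes that are not joined. We omit the superscripts $X,Y$ from statements that hold for both groups.

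## 2 Functional Differential Graphical Models

In this section, we define the differential graph without reference to a basis and relate it to projections.

### 2.1 A Definition Without Bases

Let $X$ and $Y$ be centered Gaussian elements of $\mathbb H^p$ with covariance operators $K^X$ and $K^Y$. Let $K_j=K^X_{jj}+K^Y_{jj}$ be the pooled covariance of node $j$, and let $K=\mathrm{diag}(K_1,\dots,K_p)$.

**Definition 1.** The pair $(X,Y)$ is *regular* if each $K_j$ is injective and $\kappa^{-1}K\le K^X,K^Y\le\kappa K$ for some $\kappa<\infty$.

Regularity excludes near collinearity between curves and requires variances of the same order in the two groups. It restricts neither the eigenvalue decay nor the density of the individual graphs. A regular pair has a factorization

$$K^X=C^*R^XC,\qquad K^Y=C^*R^YC,\qquad C=\mathrm{diag}(C_1,\dots,C_p).\tag{1}$$

Here each $C_j:\mathbb H\to H_j$ is injective and Hilbert–Schmidt with dense range. The operators $R^X,R^Y$ on $H=\bigoplus_jH_j$ are positive, bounded and boundedly invertible. The default choice is $C_j=K_j^{1/2}$. We put $\Omega=R^{-1}$ and call $\Delta=\Omega^X-\Omega^Y$ the *change*.

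**Definition 2.** The *differential graph* joins $j\ne l$ when $\Delta_{jl}\ne0$.

In finite dimensions, $\Delta=C\{(K^X)^{-1}-(K^Y)^{-1}\}C^*$, so this is the usual graph. It does not depend on the factorization. Indeed, $\|C_jg\|^2\asymp\langle g,K_jg\rangle$, so any other factorization replaces $C$ by $LC$, with $L$ block diagonal, bounded and boundedly invertible. This replaces $\Delta$ by $L\Delta L^*$.

**Remark 3.** Any two positive, bounded, boundedly invertible operators $\Omega^X,\Omega^Y$ on $H$ arise from a regular pair with any prescribed injective covariances $K_j$. Take $C_j=(R^X_{jj}+R^Y_{jj})^{-1/2}O_jK_j^{1/2}$ in (1), where $O_j:\mathbb H\to H_j$ is unitary.

### 2.2 Projections and Comparability

A *sieve* is a sequence $\mathbb V^m=\bigoplus_j\mathbb V_j^m$ of finite-dimensional subspaces such that $\mathrm{dist}(g,\mathbb V_j^m)\to0$ for all $g\in\mathbb H$ and all $j$. The subspaces need not be nested or have equal dimensions, and they may depend on both laws.

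Let $\Sigma^{X,m}$ and $\Sigma^{Y,m}$ be the covariances of the projections of $X$ and $Y$ onto $\mathbb V^m$. The estimand of FuDGE and its standardized version are

$$\Delta^m=(\Sigma^{X,m})^{-1}-(\Sigma^{Y,m})^{-1},\qquad \widetilde\Delta^m=C\Delta^mC^*,$$

where $\Delta^m$ is extended by zero on $(\mathbb V^m)^\perp$. Write $\Sigma_j^m=\Sigma^{X,m}_{jj}+\Sigma^{Y,m}_{jj}$. For the default $C$, the block $\widetilde\Delta^m_{jl}$ has the same nonzero singular values as $(\Sigma_j^m)^{1/2}\Delta^m_{jl}(\Sigma_l^m)^{1/2}$. Other factorizations change its norms by bounded factors.

**Definition 4.** A sieve is *faithful* if $\|\widetilde\Delta^m_{jl}\|\to0$ for every non-edge. It is *strongly faithful* if this holds in the Hilbert–Schmidt norm.

Faithfulness is a weak requirement, because

$$\|\widetilde\Delta^m_{jl}\|\le\|\widetilde\Delta^m_{jl}\|_{\rm HS}\le\|C\|^2\|\Delta^m_{jl}\|_{\rm HS}.\tag{2}$$

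Our lower bounds on standardized blocks therefore also apply to the norm used by ZWK.

**Proposition 5.** *For every regular pair and every sieve, $\widetilde\Delta^m\to\Delta$ strongly. In particular, $\liminf_m\|\widetilde\Delta^m_{jl}\|\ge\|\Delta_{jl}\|$. For the default $C$, we also have*

$$\|\Sigma_j^m\Delta^m_{jl}\Sigma_l^m\|_{\rm HS}\to\|K_j^{1/2}\Delta_{jl}K_l^{1/2}\|_{\rm HS}.\tag{3}$$

**Proof.** See Appendix A.1. ∎

Thus true edges are never lost in the limit. The difficulty lies in false edges, which move to ever later scores as $m$ grows.

## 3 Choosing the Functional Subspaces

We first allow arbitrary subspaces and then restrict attention to prescribed bases.

### 3.1 Arbitrary Subspaces

The following is our main result.

**Theorem 6.**

*(a) For every regular pair and every node $j$, there is a sieve along which $\|\widetilde\Delta^m_{jl}\|_{\rm HS}\to0$ for all non-edges $\{j,l\}$ containing $j$.*

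*(b) Let $G$ be a graph on $p$ nodes with no clique of size $p-1$, and let $K_1,\dots,K_p$ be any injective covariance operators. There are a constant $c>0$ and a regular pair with differential graph $G$ and these pooled covariances such that, along every sieve and for all large $m$,*

$$\|\widetilde\Delta^m_{jl}\|\ge c$$

*holds for at least one non-edge, and fails for at most $p-1$ non-edges.*

**Proof.** See Appendix A.2. ∎

Part (a) and Proposition 5 give a second justification of Definition 2: its edges are exactly the pairs whose standardized blocks persist along every sieve. Each non-edge can be made to disappear by some choice of subspaces. Part (b) says that, in general, they cannot be made to disappear together.

A graph has a clique of size $p-1$ exactly when some node belongs to all its non-edges. The two parts therefore give a complete classification.

**Corollary 7.** *For a graph $G$ on $p$ nodes, the following are equivalent.*

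1. *Every regular pair with differential graph $G$ has a faithful sieve.*
2. *Every such pair has a strongly faithful sieve.*
3. *$G$ has a clique of size $p-1$.*

Take $G$ empty and $p\ge3$. If the pair in part (b) is comparable along some sieve, then by (2) the graph that ZWK assign to it has at least

$$\binom p2-(p-1)=\binom{p-1}{2}$$

edges, although no interaction has changed. By part (a), this count is sharp for standardized blocks. Since the $K_j$ are arbitrary, no assumption on eigenvalue decay, eigenvalue spacing or smoothness of the eigenfunctions can by itself make the truncation bias vanish.

### 3.2 Illustration of the Obstruction

Let $A$ and $B$ be self-adjoint operators on a separable infinite-dimensional Hilbert space $\mathcal E$, with spectra in $[1,2]$. Fix algebraically independent numbers $0<x_1<\dots<x_p<1$. Take $H_j=\mathcal E$ and define

$$\Lambda_j=\frac{A+x_jB}{4p},\qquad Sf=\sum_{j=1}^p\Lambda_j^{1/2}f_j.$$

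For a small $\delta>0$, let

$$\Omega^X=\delta I+S^*S,\qquad \Omega^Y=I+S^*S.\tag{4}$$

The change is $-(1-\delta)I$, so the differential graph is empty.

The pair $(A,B)$ is called *quasidiagonal* if there are finite-rank orthogonal projections $F_m\to I$ strongly with $\|[F_m,A]\|+\|[F_m,B]\|\to0$. Any two bounded self-adjoint operators can be shifted and rescaled to have spectra in $[1,2]$ without affecting this property.

**Theorem 8.** *Let $p\ge3$. There is a $\delta>0$, depending only on $x_1,\dots,x_p$, such that the pair (4) has a faithful sieve if and only if $(A,B)$ is quasidiagonal.*

**Proof.** See Appendix A.3. ∎

The mechanism is as follows. Under $X$, the projected interaction in a direction of $\mathcal E$ weakens sharply once a fraction of order $\delta$ of that direction is discarded. Under $Y$, it weakens slowly. Partly retained directions therefore create false edges, and a faithful sieve must make a sharp cut. That cut must also be almost invariant under $A$ and $B$. One self-adjoint operator always admits such cuts, which explains Theorem 6(a). Two need not.

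**Example 9.** On $\ell^2(\{0,1,\dots\})$, let $Ue_n=e_{n+1}$ be the shift, and set

$$Ae_n=\Big(1+\frac{n\bmod3}{2}\Big)e_n,\qquad B=\frac32I+\frac14(U+U^*).$$

Thus $A$ is diagonal with period three and $B$ couples consecutive coordinates. By Lemma 16, this pair is not quasidiagonal. We use it to prove Theorem 6(b).

### 3.3 Prescribed Bases

In practice, an orthonormal basis $(e_{jk})_{k\ge1}$ is often fixed for each node, for example by functional principal component analysis. A *truncation sieve* uses the spaces $\mathrm{span}(e_{j1},\dots,e_{jM_j})$, with levels $M_j$ that may differ between nodes. We consider the favorable case in which only interactions change, that is, $\Delta_{jj}=0$ for all $j$.

A graph is a *threshold graph* if there are real numbers $w,w_1,\dots,w_p$ such that $j\ne l$ are joined exactly when $w_j+w_l>w$. Equivalently, no four distinct nodes can be labeled $1,2,3,4$ so that $\{1,3\},\{2,4\}$ are edges and $\{1,2\},\{3,4\}$ are non-edges (Chvátal and Hammer, 1977; Mahadev and Peled, 1995).

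**Theorem 10.** *Fix the bases and a graph $G$. Every regular pair with differential graph $G$ and all $\Delta_{jj}=0$ has a faithful truncation sieve if and only if $G$ is a threshold graph. In that case, the sieve can be taken strongly faithful. Otherwise, there is a counterexample whose principal component bases are the prescribed ones.*

**Proof.** See Appendix A.4. ∎

In particular, two disjoint changed connections can defeat every choice of truncation levels.

## 4 Theoretical Properties of Compact Changes

We now give conditions on the change under which the choice of subspaces does not matter. Throughout, $\kappa$ is a number such that the spectra of $\Omega^X$ and $\Omega^Y$ lie in $[1/\kappa,\kappa]$.

### 4.1 Deterministic Guarantees

**Theorem 11.** *Let $(X,Y)$ be regular.*

*(a) If $P$ is the orthogonal projection onto $C\mathbb V^m$, then*

$$\|\widetilde\Delta^m-\Delta\|\le(1+\kappa^2)\|\Delta-P\Delta P\|,\tag{5}$$

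*and the same holds in the Hilbert–Schmidt norm. Hence every sieve is faithful if $\Delta$ is compact, and strongly faithful if $\Delta$ is Hilbert–Schmidt.*

*(b) Two curves can be appended so that the enlarged pair is regular and its change is $\Delta$ padded with zeros, with the following property. If $\Delta$ is not compact, some sieve is not faithful. If $\Delta$ is not Hilbert–Schmidt, some sieve is not strongly faithful.*

**Proof.** See Appendix A.5. ∎

By the Feldman–Hájek theorem (Bogachev, 1998), $\Delta$ is Hilbert–Schmidt exactly when the two laws are equivalent. Compactness is weaker and allows mutually singular laws.

### 4.2 Guarantees From Samples

Fix $C$. Let $\mathcal P_\kappa(\Delta)$ consist of all pairs (1) with change $\Delta$ for which the spectra of $\Omega^X$ and $\Omega^Y$ lie in $(1/\kappa,\kappa)$. Its members differ only in the structure shared by the two groups. We assume that it is nonempty, and observe independent samples of size $n$ from each group.

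**Theorem 12.**

*(a) Use any sieve with $\dim\mathbb V^n=o(n)$, and let $\widehat\Delta$ be $\widetilde\Delta^n$ computed from the sample covariances. If $\Delta$ is compact, then for every $\epsilon>0$,*

$$\sup_{\mathcal P_\kappa(\Delta)}\mathbb P\big(\|\widehat\Delta-\Delta\|>\epsilon\big)\to0.$$

*(b) Suppose that $\Delta$ is not compact, and let $\{j,l\}$ be any non-edge. There are a rank-one perturbation $\Delta'$ of $\Delta$, whose graph has the single additional edge $\{j,l\}$, and a pair $\mathbb P'\in\mathcal P_\kappa(\Delta')$ such that, for every $n$ and every test $\varphi$ based on the fully observed curves,*

$$\mathbb E'\varphi\le\sup_{\mathcal P_\kappa(\Delta)}\mathbb E\varphi.$$

**Proof.** See Appendix A.6. ∎

In part (a), any fixed positive threshold below the weakest edge recovers the graph uniformly. In part (b), power never exceeds size, although the additional edge does not depend on $n$.

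In Example 1 of ZWK, score variances of order $k^{-\alpha}$ differ by order $k^{-\beta}$. The change is a direct sum of $3\times3$ blocks with norms of order $k^{\alpha-\beta}$. Their condition $\beta>\alpha$ is thus exactly compactness.

## 5 Discussion

Truncation bias in a functional differential graph cannot in general be removed by choosing a better basis. For every graph without a clique of size $p-1$, it can persist in all bases. The weighted limit (3) identifies the graph of any fixed regular pair without comparability. By Theorem 12, however, uniform learning requires a compact change or further assumptions on the shared structure.

Our results have some limits. Theorem 6 concerns the estimand of FuDGE, not its output at a particular penalty level. The constant $c$ and the condition number of our example depend on $p$. The positive results use standardized blocks, and those of Section 3 allow unequal dimensions. We have not classified the graphs when arbitrary subspaces are allowed and the diagonal blocks of $\Delta$ are required to vanish.

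## Appendix A. Main Technical Proofs

For closed subspaces $W_j\subseteq H_j$, let $P_j$ and $P$ be the orthogonal projections onto $W_j$ and $W=\bigoplus_jW_j$. Put $Q_j=I-P_j$ and $Q=I-P$, and define

$$\Omega[W]=P(PRP+Q)^{-1}P,\qquad \Delta[W]=\Omega^X[W]-\Omega^Y[W].$$

Lemma 13 collects the properties of these operators. In particular, $\widetilde\Delta^m=\Delta[C\mathbb V^m]$.

### A.1 Proof of Proposition 5

Since $C$ is bounded with dense range, the projections onto $C\mathbb V^m$ tend strongly to $I$. Lemma 13(iii) gives $\widetilde\Delta^m\to\Delta$ strongly, with uniformly bounded norms. The lower bound follows from lower semicontinuity of the norm.

Let $\pi_j^m$ be the projection onto $\mathbb V_j^m$. Then

$$\Sigma_j^m\Delta^m_{jl}\Sigma_l^m=\pi_j^mK_j^{1/2}\,\widetilde\Delta^m_{jl}\,K_l^{1/2}\pi_l^m.$$

As $K_l^{1/2}$ is Hilbert–Schmidt, $K_l^{1/2}\pi_l^m\to K_l^{1/2}$ in that norm. The product of the remaining factors is bounded and converges strongly. This proves (3). ∎

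### A.2 Proof of Theorem 6

**Part (a).** Take $j=1$, choose a factorization with $\Omega^X_{11}=I$, and write $D=\Omega^Y_{11}$. Fix an orthonormal basis $(e_k)$ of $\mathbb H$ and an integer $m$. Let $W^0=C_1\,\mathrm{span}(e_1,\dots,e_m)$.

Partition $[0,\|D\|]$ into $n$ intervals of equal length, and let $\chi_1,\dots,\chi_n$ be the corresponding spectral projections of $D$. The space $W_1=\sum_i\chi_iW^0$ contains $W^0$ and has dimension at most $nm$. It is invariant under a step function $D'$ of $D$ with $\|D-D'\|\le\|D\|/n$. For large $n$, therefore,

$$\|Q_1DP_1\|_{\rm HS}=\|Q_1(D-D')P_1\|_{\rm HS}\le\|D\|\sqrt{m/n}<1/m.$$

Extend a basis of $W^0$ to a basis of $W_1$, and move the added vectors slightly into the dense range of $C_1$. This preserves the bound $1/m$. Now $W_1=C_1\mathbb V_1^m$ for a space $\mathbb V_1^m$ containing $e_1,\dots,e_m$.

Let $W'=W_1\oplus H_2\oplus\dots\oplus H_p$. For a non-edge $\{1,l\}$, Lemma 13(ii) and $P_1\Omega^X_{11}Q_1=0$ give

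$$\Delta[W']_{1l}=P_1DQ_1(Q_1DQ_1+P_1)^{-1}Q_1\Omega^Y_{1l}.$$

Its Hilbert–Schmidt norm is at most $\kappa^2/m$.

For $l\ge2$, take $\mathbb V_l^m=\mathrm{span}(e_1,\dots,e_M)$. As $M\to\infty$, Lemma 13(iii) gives $\Delta[C\mathbb V^m]\to\Delta[W']$ strongly. On the finite-dimensional space $W_1$, this is convergence in Hilbert–Schmidt norm. Hence some $M\ge m$ gives $\|\widetilde\Delta^m_{1l}\|_{\rm HS}\le(\kappa^2+1)/m$ for all non-edges containing node $1$.

**Part (b).** No node belongs to all non-edges of $G$. Either there are at least three non-edges, or there are exactly two and they are disjoint. In the second case, label them $\{1,2\}$ and $\{3,4\}$. In both cases, the non-edges form a blocking set in the sense of Lemma 14.

Start from (4), with $A,B$ from Example 9 and $\delta$ from Lemma 15. By Lemmas 15 and 16, there is a $c>0$ such that, along every sieve and for all large $m$,

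$$\max_{\{j,l\}\in\mathcal N}\|\widetilde\Delta^m_{jl}\|\ge2c\quad\text{for every blocking set }\mathcal N.\tag{6}$$

This holds for every choice of $C$.

Let $\Gamma$ be self-adjoint with $\|\Gamma\|\le1$ and with nonzero blocks exactly on the edges of $G$. Add $\epsilon\Gamma$ to $\Omega^X$, where $0<\epsilon\le\delta/2$. The differential graph is now $G$. Apply Lemma 13(iv) to the old and new $\Omega^X$, with $\kappa=2/\delta$. It shows that $\Omega^X[W]$ changes by at most $4\epsilon/\delta^2$, uniformly in $W$. For small $\epsilon$, (6) therefore still holds with $c$ in place of $2c$.

It follows that, for large $m$, the non-edges with $\|\widetilde\Delta^m_{jl}\|<c$ do not form a blocking set. They are thus not all the non-edges, and by Lemma 14 there are at most $p-1$ of them. Finally, choose $C$ as in Remark 3. Passing to the default factorization changes only the constant $c$. ∎

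### A.3 Proof of Theorem 8

Take $\delta$ from Lemma 15. The set of all pairs is blocking when $p\ge3$. Given a faithful sieve, that lemma supplies finite-rank projections $F_m\to I$ whose commutators with $A$ and $B$ tend to zero.

Conversely, suppose that such projections exist. Fix $k$ and let $W_j^0=C_j\,\mathrm{span}(e_1,\dots,e_k)$. As $m\to\infty$, $F_m$ tends to the identity uniformly on the unit ball of $W_j^0$. In the range of $F_m$, replace $F_mW_j^0$ by $W_j^0$, and move its orthogonal complement slightly into the range of $C_j$. For some $m=m(k)\ge k$, this gives spaces $W_j=C_j\mathbb V_j^k$ with $e_1,\dots,e_k\in\mathbb V_j^k$ and $\|P_j-F_m\|\le1/k$. These spaces form a sieve.

Polynomial approximation of the square root gives $\|[F_m,\Lambda_j^{1/2}]\|\to0$. Hence $\|Q\Omega P\|\to0$ in both groups. By Lemma 13(ii), $\|\Delta[W]-P\Delta P\|\to0$. Since $\Delta$ is block diagonal, the sieve is faithful. ∎

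### A.4 Proof of Theorem 10

**Sufficiency.** Number the nodes by increasing weight. If $\{j,l\}$ is a non-edge with $j<l$, then $J=\{1,\dots,j\}\cup\{l\}$ contains no edge. Thus $\Omega^X$ and $\Omega^Y$ agree on all blocks indexed by $J$. Put

$$W^{(j)}=W_1\oplus\dots\oplus W_j\oplus H_{j+1}\oplus\dots\oplus H_p.$$

By Lemma 13(ii), $\Omega[W^{(j)}]_{lj}$ depends only on those blocks. Hence $\Delta[W^{(j)}]_{lj}=0$.

Set $M_1=m$. Given $M_1,\dots,M_j$, Lemma 13(iii) provides an $n_j$ such that

$$\|(\Delta[W]-\Delta[W^{(j)}])P_j\|_{\rm HS}\le1/m\quad\text{whenever }M_{j+1},\dots,M_p\ge n_j.$$

Set $M_{j+1}=\max(M_j,n_j)$ and continue. The resulting sieve is strongly faithful.

**Necessity.** Label four nodes so that $\{1,3\},\{2,4\}$ are edges and $\{1,2\},\{3,4\}$ are non-edges. In each group, let curve $j$ be $\sum_k\lambda_k^{1/2}\xi_{jk}e_{jk}$, where the $\lambda_k>0$ are strictly decreasing and summable. The scores $\xi_{jk}$ are standard normal and independent, except within the following disjoint Gaussian clusters.

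For each edge $\{j,l\}$, the scores $\xi_{jl}$ and $\xi_{lj}$ have correlation $1/2$ under $X$ and $-1/2$ under $Y$. In addition, for each $t\ge1$ and each

$$(j,a,l)\in\{(1,3,2),(2,4,1),(3,1,4),(4,2,3)\},$$

the scores $\xi_{j,p+3t-2}$, $\xi_{a,p+3t+3}$, $\xi_{l,p+3t-1}$ form a Markov chain in this order. The consecutive correlations are $(1/2,1/2)$ under $X$ and $(-1/2,1/2)$ under $Y$.

In each chain, only the precision entry on the edge $\{j,a\}$ changes. The pair is therefore regular, has differential graph $G$, and has no diagonal change. Its principal component bases are the prescribed ones.

For any large truncation levels, let $a$ minimize $M_a$ over $\{1,2,3,4\}$. Choose $t$ with $p+3t\le M_a<p+3t+3$. The corresponding chain loses its middle score and keeps both ends. The ends have correlations $1/4$ and $-1/4$ in the two groups, so their precision entries differ by $8/15$. They lie on a non-edge, so no truncation sieve is faithful. ∎

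### A.5 Proof of Theorem 11

**Part (a).** Lemma 13(iv) gives

$$\Delta[W]-P\Delta P=\Pi^X(\Delta-P\Delta P)(\Pi^Y)^*,$$

which implies (5) in both norms. Since $P\to I$ strongly, the right side of (5) tends to zero for compact $\Delta$. It does so in the Hilbert–Schmidt norm when $\Delta$ is Hilbert–Schmidt.

**Part (b).** Take $H_{p+1}=H_{p+2}=H$. In both groups, use the precision form

$$\langle f,\Omega f\rangle+\|g_1-f\|^2+\|g_2-f\|^2.$$

This defines a regular pair, preserves the laws of the original curves, and pads the change with zeros.

Project the original nodes onto a finite-dimensional $W$, and keep the new nodes in full. Let $N$ be the inverse of $Q(\Omega+2I)Q$ on the range of $Q$, extended by zero. By Lemma 13(ii), the projected change between the new nodes is

$$N^Y-N^X=N^X\Delta N^Y.$$

In either norm, its size is at least $(\kappa+2)^{-2}$ times that of $Q\Delta Q$, which differs from $\Delta$ by a finite-rank operator. If $\Delta$ is not compact, its operator norm is therefore bounded below uniformly in $W$. If $\Delta$ is not Hilbert–Schmidt, its Hilbert–Schmidt norm is infinite.

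Both norms are lower semicontinuous under strong convergence. Given a sieve on the original nodes, Lemma 13(iii) lets us choose sufficiently rich finite-dimensional spaces on the new nodes at each step to retain a fixed positive lower bound. ∎

### A.6 Proof of Theorem 12

**Part (a).** In orthonormal coordinates of $C\mathbb V^n$, the score covariances have spectra in $[1/\kappa,\kappa]$. For Gaussian vectors of dimension $d\le n$, the sample covariance satisfies $\|\widehat\Sigma-\Sigma\|=\|\Sigma\|\,O_P(\sqrt{d/n})$, uniformly in $\Sigma$ (Davidson and Szarek, 2001). Hence $\|\widehat\Delta-\widetilde\Delta^n\|\to0$ in probability, uniformly over the class. The bound (5) is also uniform over the class and tends to zero.

**Part (b).** Fix a base pair in $\mathcal P_\kappa(\Delta)$, and a unit vector $e\in H$ whose nonzero components are exactly $j$ and $l$. The self-adjoint operator $R^Y-R^X=R^X\Delta R^Y$ is not compact, so its compressions to subspaces of finite codimension have norms bounded away from zero.

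We can therefore choose unit vectors $u_1,u_2,\dots$ inductively with two properties. They are orthogonal to $e$ and to one another in the inner products of both $R^X$ and $R^Y$. Also, $|a_k^X-a_k^Y|$ is bounded away from zero, where $a_k=\langle u_k,Ru_k\rangle$. After passing to a subsequence, $a_k^X\to a^X$ and $a_k^Y\to a^Y\ne a^X$.

For a small fixed $\theta\in(0,1/\kappa)$, define $\mathbb P_k\in\mathcal P_\kappa(\Delta)$ by adding $\theta(u_ke^*+eu_k^*)$ to both precision operators. Define $\mathbb P'$ by the operators $\Omega^X-\theta^2a^Xee^*$ and $\Omega^Y-\theta^2a^Yee^*$. Its change,

$$\Delta'=\Delta-\theta^2(a^X-a^Y)ee^*,$$

has the required graph.

For an observation $Z$ from either group, extend $\xi(Cg)=\langle Z,g\rangle$ by $L^2$ continuity to $H$. Under the base pair, $\xi$ is a Gaussian process with covariance $R$. The density of one observation under $\mathbb P_k$, relative to the base law, is

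$$(1-\theta^2a_k\langle e,Re\rangle)^{1/2}\exp\{-\theta\xi(u_k)\xi(e)\}.$$

Its conditional mean given $\xi(e)$ tends, as $k\to\infty$, to

$$(1-\theta^2a\langle e,Re\rangle)^{1/2}\exp\{\theta^2a\,\xi(e)^2/2\},$$

which is the corresponding density under $\mathbb P'$.

Let $L_k$ and $L'$ be the likelihood ratios of all $2n$ observations. Given the $2n$ values of $\xi(e)$, the $L_k$ are independent, their variances are bounded in $k$, and their means tend to $L'$. Thus $r^{-1}\sum_{k\le r}L_k\to L'$ in probability. All these variables are densities, so Scheffé's lemma gives convergence in $L^1$. Consequently,

$$\mathbb E'\varphi=\lim_{r\to\infty}\frac1r\sum_{k\le r}\mathbb E_k\varphi\le\sup_{\mathcal P_\kappa(\Delta)}\mathbb E\varphi.\qquad∎$$

## Appendix B. Lemmas and Their Proofs

The first lemma collects standard facts about Gaussian marginalization.

**Lemma 13.** *Suppose that the spectra of $R^X$ and $R^Y$ lie in $[1/\kappa,\kappa]$.*

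*(i) $\widetilde\Delta^m=\Delta[C\mathbb V^m]$.*

*(ii) $\Omega[W]=P\Omega P-P\Omega Q(Q\Omega Q+P)^{-1}Q\Omega P$.*

*(iii) If the projections onto $W^m$ converge strongly to $P$, then $\Omega[W^m]\to\Omega[W]$ strongly, with norms at most $\kappa$.*

*(iv) The operator $\Pi=\Omega[W]R$ satisfies $\Pi P=P$ and $\|\Pi\|\le\kappa$, and $\Delta[W]=\Pi^X\Delta(\Pi^Y)^*$.*

**Proof.** For an injective map $J$ from a Euclidean space onto $W$, the operator $J(J^*RJ)^{-1}J^*$ depends only on $W$ and equals $\Omega[W]$. Taking $J=C|_{\mathbb V^m}$ proves (i). Part (ii) is block inversion.

For (iii), the operators $PRP+Q$ converge strongly and have uniformly bounded inverses. Their inverses therefore converge strongly.

For (iv), $\Pi$ is the orthogonal projection onto $W$ in the inner product of $R$, which gives the first two claims. Finally,

$$\Delta[W]=\Omega^X[W](R^Y-R^X)\Omega^Y[W]\quad\text{and}\quad R^Y-R^X=R^X\Delta R^Y.\qquad∎$$

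Call a set $\mathcal N$ of pairs of distinct nodes *blocking* if, for vectors $u,v$ in any real Hilbert space,

$$\langle u+x_jv,u+x_lv\rangle=0\ \text{ for all }\{j,l\}\in\mathcal N\quad\Longrightarrow\quad u=v=0.$$

**Lemma 14.** *Let $p\ge3$. Every set of at least three pairs with no common node is blocking, and so is $\{\{1,2\},\{3,4\}\}$ when $p\ge4$. In particular, a set that is not blocking has at most $p-1$ elements. Moreover, there is a $\gamma\in(0,1]$ such that, for all blocking sets and all $u,v$,*

$$\max_{\{j,l\}\in\mathcal N}|\langle u+x_jv,u+x_lv\rangle|\ge16p^2\gamma\,(\|u\|^2+\|v\|^2).\tag{7}$$

**Proof.** The pair $\{j,l\}$ imposes the linear equation

$$\|u\|^2+(x_j+x_l)\langle u,v\rangle+x_jx_l\|v\|^2=0$$

on the Gram matrix of $u,v$. Three such equations are independent exactly when the three polynomials $(x-x_j)(x-x_l)$ are.

Consider at least three pairs with no common node. If two of them share a node $j$, choose a third that omits $j$. The first two polynomials are independent and vanish at $x_j$, while the third does not vanish there. The three are thus independent.

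Otherwise, choose three disjoint pairs. Their determinant is an integer polynomial in six of the $x_j$. It is not identically zero, since it specializes to the preceding case. By algebraic independence, its value is nonzero. In both cases, the Gram matrix vanishes.

Now consider $\{1,2\}$ and $\{3,4\}$. If $v\ne0$, write $u=-sv+w$ with $w\perp v$. Each equation becomes $(x_j-s)(x_l-s)\|v\|^2+\|w\|^2=0$. This forces $s\in[x_1,x_2]\cap[x_3,x_4]$, which is empty. Hence $v=0$, and then $u=0$.

A set that is not blocking therefore has a common node or at most two elements. Finally, (7) follows because Gram matrices of trace one form a compact set and there are finitely many sets $\mathcal N$. ∎

The next lemma is the main step.

**Lemma 15.** *Take $\delta=\gamma^2/96$ in (4). For finite-dimensional $W$, put $q=SQS^*$, and let $F$ be the spectral projection of $q$ for $[0,\delta]$. Then $F$ has finite rank, and every blocking set satisfies*

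$$\eta:=\max_{\{j,l\}\in\mathcal N}\|\Delta[W]_{jl}\|\ge\delta\max\{\|[F,A]\|,\|[F,B]\|\}^2.$$

*Along any sieve, $F\to I$ strongly.*

**Proof.** We have $I/4\le SS^*\le I$, so $0\le q\le I$. On the kernel of the finite-rank operator $SPS^*$, we have $\langle z,qz\rangle\ge\|z\|^2/4$. Since $\delta<1/4$, this kernel meets the range of $F$ only at zero, so $F$ has finite rank. Along a sieve, $Q\to0$ strongly, and hence

$$\|(I-F)z\|^2\le\langle z,qz\rangle/\delta\to0.$$

*Step 1: the projected change.* For $\Omega=aI+S^*S$, we have $Q\Omega P=QS^*SP$. Lemma 13(ii) and the identity $SQ(aI+QS^*SQ)^{-1}QS^*=q(aI+q)^{-1}$ give

$$\Omega[W]=aP+PS^*\,a(aI+q)^{-1}SP.$$

Subtracting the case $a=1$ from the case $a=\delta$ shows that, for $j\ne l$,

$$\Delta[W]_{jl}=-P_j\Lambda_j^{1/2}\,T\,\Lambda_l^{1/2}P_l,\qquad T=h(q),\qquad h(t)=\frac{(1-\delta)t}{(1+t)(\delta+t)}.\tag{8}$$

On $[0,1]$, this function satisfies

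$$\tfrac18\min(t/\delta,1)\le h(t)\le1.\tag{9}$$

*Step 2: use of the blocking set.* For a unit vector $z\in\mathcal E$, put

$$t=\langle z,qz\rangle,\qquad u=T^{1/2}Az,\qquad v=T^{1/2}Bz,\qquad s=\|u\|^2+\|v\|^2.$$

Define

$$y_j=T^{1/2}\Lambda_jz=\frac{u+x_jv}{4p},\qquad r_j=T^{1/2}\Lambda_j^{1/2}Q_j\Lambda_j^{1/2}z.$$

Then $\|y_j\|^2\le s$ and $\|r_j\|^2\le\|Q_j\Lambda_j^{1/2}z\|^2\le t$. By (8), for $\{j,l\}\in\mathcal N$,

$$|\langle y_j-r_j,y_l-r_l\rangle|=|\langle\Lambda_j^{1/2}z,\Delta[W]_{jl}\Lambda_l^{1/2}z\rangle|\le\eta.$$

Together with (7), this gives $\gamma s\le\eta+2\sqrt{st}+t$. Since $2\sqrt{st}\le\gamma s/2+2t/\gamma$, we obtain

$$s\le\frac{6(\eta+t)}{\gamma^2}=\frac{\eta+t}{16\delta}.\tag{10}$$

*Step 3: the cut is sharp.* Let $z$ be a unit eigenvector of $q$ with eigenvalue $t\le\delta$. By (9) and $A\ge I$,

$$s\ge\langle z,T^{1/2}Az\rangle^2=h(t)\langle z,Az\rangle^2\ge\frac{t}{8\delta}.$$

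Comparison with (10) gives $t\le\eta$. Such eigenvectors span the range of $F$, so $\langle z,qz\rangle\le\eta$ for every unit vector in that range.

*Step 4: the cut is almost invariant.* By (9), $T\ge(I-F)/8$. For a unit vector $z$ in the range of $F$, Step 3 and (10) give

$$\|(I-F)Az\|^2+\|(I-F)Bz\|^2\le8s\le\eta/\delta.$$

Since $A$ is self-adjoint, $\|[F,A]\|=\|(I-F)AF\|$, and likewise for $B$. ∎

**Lemma 16.** *For the operators in Example 9, there is a $b>0$ such that every finite-rank orthogonal projection $F$ with $\|(I-F)e_0\|\le1/2$ satisfies $\max\{\|[F,A]\|,\|[F,B]\|\}\ge b$.*

**Proof.** Let $\epsilon=\|[F,U]\|$. Since $U^*e_0=0$, we have $\|FU^*Fe_0\|\le\epsilon$, while $\|Fe_0\|^2\ge3/4$. On the range of $F$, the square matrix $FUF$ has the same singular values as its adjoint. Hence that range contains a unit vector $z$ with $\|FUz\|^2\le4\epsilon^2/3$. Also, $\|(I-F)Uz\|\le\epsilon$. As $U$ is an isometry, $1\le7\epsilon^2/3$, and so $\epsilon\ge1/2$.

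Let $A_i$ be the projection onto the coordinates congruent to $i$ modulo $3$. Each $A_i$ is a polynomial in $A$, and

$$U=4\sum_{i\bmod3}A_{i+1}BA_i.$$

The product rule for commutators therefore bounds $\epsilon$ by an absolute constant times $\max\{\|[F,A]\|,\|[F,B]\|\}$. ∎
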